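# Length-Independent Learning of Structured Predictors with a Concurrent Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor with a separate module for each output position can be learned, under the Hamming loss, from a number of examples that does not depend on the output length. A concurrent verifier, which repairs outputs that violate a requirement, couples the positions. We ask what can then still be learned from a length-independent sample, and answer this for every family of verifiers acting on finitely many module outputs. In general the error of the best verified hypothesis cannot be approached, and there is a sharp threshold for the multiple of it that can. We give an exact formula for this threshold, which measures how well the verifier reconstructs a secret that no single module reveals. For verifiers that maximize a score, we determine the threshold within a factor of four from the longest edge of the polytope of feasible outputs. For a fixed score range, it is bounded for spanning trees and all other matroids, and infinite for matchings.

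## 1 Introduction

The outputs of a learned model often have to obey rules. Nishino, Nakamura and Yasuda [14] studied the *concurrent verifier* (CV), a module that replaces an output violating a requirement $c$ with an admissible one. A CV turns a hypothesis class $\mathcal H$ into a class $\mathcal H_c$. They proved that the factor graph Rademacher bound [7] for $\mathcal H$ remains valid for $\mathcal H_c$, whatever the requirement.

An unchanged upper bound leaves open whether the learning problem has changed. Consider the simplest factor graph, in which each of $l$ output positions has its own module, chosen from $s$ candidates. The factor graph bound is informative only when the sample size $m$ is at least of order $l$. Yet without a CV, we can train every module separately and obtain excess Hamming error $O(\sqrt{\ln s/m})$ for all $l$. This paper asks **how much of this length-independent guarantee survives a CV.**

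Suppose, for example, that each input divides the positions into triples that must agree, and that the CV repairs a triple by majority vote. Let OPT be the smallest error in $\mathcal H_c$. We show that error
$$2\cdot\mathrm{OPT}+O\big(\sqrt{\ln s/m}\big)$$
is achievable for all $l$. No factor below 2 is achievable with a length-independent sample, even by a learner that knows the requirement and has unlimited computation.

Our contributions are the following. a) For every family of verifiers, including those that act on the whole output at once, we determine the best length-independent approximation factor exactly (Theorem 5.1). b) The same formula bounds the error at every sample size. When $\ln s$ is proportional to $m$, it is tight up to constants and an arbitrarily small change in the factor (Theorem 5.3). c) For score-maximizing verifiers with learned scores in $\{0,\dots,W\}$, the best factor lies between $(\kappa-1)W+1$ and $2\kappa W+1$, where $\kappa$ is the largest Hamming length of an edge of a feasible polytope (Theorem 6.1). The lower end is attained (Theorem 6.2).

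### 1.1 Examples of Requirements

**Local consistency:** An input may specify groups of positions that need equal labels, such as mentions of one entity. For binary decisions and groups of odd size $\kappa$, the best factor is $(\kappa+1)/2$ under majority repair. It is $\kappa$ if disagreements are replaced by a default label.

**Budgets and spanning trees:** The output may have to select a prescribed number of items, or a spanning tree of a graph given by the input. Such requirements involve all positions, but they have $\kappa\le2$. Factor $4W+1$ is achievable at every length.

**Matchings:** If the output must be a perfect matching, then $\kappa$ is unbounded, and no constant factor is achievable in the worst case.

## 2 Related Work

Verification at inference time was studied further by Nishino et al. [15], and Wang et al. [20] compared constrained inference with regularization by constraints. For structured prediction, the bounds of [7] were sharpened in [11, 13], stability-based bounds appear in [12], and minimax lower bounds appear in [2]. Raman et al. [17] characterized multioutput learnability for a fixed number of outputs. We know of no earlier characterization of what is learnable uniformly in the output length.

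Uniform convergence cannot give our upper bounds. Briët, Dvir and Gopi [4] tied its failure for functions without influential variables to locally decodable codes, and Section 5 includes the simplest instance of this failure. Perceptron-type methods [6] avoid uniform convergence, but their guarantees involve a margin or a surrogate loss. We compare with the Hamming error itself and assume no margin.

Our proofs borrow several ideas. The learner follows the information-ratio method [18] and its minimax versions [10, 21], with a separate posterior for each position. Distributions with matching marginals are central to secret sharing [3] and to the sketching of constraint satisfaction problems [5]. Our hard instances use the long code [1], in the spirit of results showing that a convex relaxation is optimal within a model of computation [16, 22]. Theorem 5.3 also uses soft covering [8], and Lemma E.1 uses the integrality argument familiar from diameter bounds for lattice polytopes [9].

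## 3 Preliminaries

Let $\mathcal X$ be a countable input domain, $\mathcal A$ a finite alphabet, and $\mathcal Y=\mathcal A^l$. We write $d$ for the unnormalized Hamming distance and $[n]$ for $\{1,\dots,n\}$. The error of $g:\mathcal X\to\mathcal Y$ under a distribution $\mathcal D$ is
$$L_{\mathcal D}(g)=\tfrac1l\,\mathbb E_{(x,y)\sim\mathcal D}\,d(g(x),y).$$

Let $V$ be a finite set of module outputs, such as labels or quantized scores, with $|V|\ge2$. A hypothesis class has the form $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_l$, where $\mathcal H_k\subseteq V^{\mathcal X}$ and $|\mathcal H_k|\le s$.

Mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. We write $\mathrm{TV}$ for total variation distance and use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$.

## 4 Verifiers and Sharing Schemes

**Definition 4.1 (Rule).** A *rule* of arity $q$ is a pair $(R,\pi)$ of a nonempty feasible set $R\subseteq\mathcal A^q$ and a repair map $\pi:V^q\to R$.

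Let $\Gamma$ be any family of rules. We assume that it contains a *free* rule, with $q=1$ and $R=\mathcal A$, for unconstrained positions. A *$\Gamma$-verifier* $c$ assigns to each input $x$ a partition of $[l]$ into ordered blocks, and a rule of $\Gamma$ to each block. On a block $(k_1,\dots,k_q)$ with rule $(R,\pi)$, the verified hypothesis $h_c$ outputs $\pi(h_{k_1}(x),\dots,h_{k_q}(x))$. Arities need not be bounded, so a single block may contain all positions.

A learner $A$ knows $\mathcal H$ and $c$, receives $S\sim\mathcal D^m$, and may be randomized. It returns any predictor whose outputs are feasible on every block. For $\alpha>0$, define
$$\mathcal E_\alpha(s,m)=\sup_{l,\mathcal X,\mathcal H,c}\ \inf_A\ \sup_{\mathcal D}\Big\{\mathbb E\,L_{\mathcal D}(A(S))-\alpha\min_{h\in\mathcal H}L_{\mathcal D}(h_c)\Big\},$$
where $c$ ranges over $\Gamma$-verifiers. We call the factor $\alpha$ *achievable* if $\mathcal E_\alpha(s,m)\to0$ as $m\to\infty$, for every $s$.

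We will compute this limit from objects that involve only one block and no hypothesis class.

**Definition 4.2 (Scheme).** A *scheme* $P$ is a rule $(R,\pi)\in\Gamma$ of arity $q$, together with a distribution of $(a,y)\in V^q\times\mathcal A^q$. Its *blind error*, *reconstruction error* and *leakage* are
$$\Delta(P)=\frac1q\min_{u\in R}\mathbb E\,d(u,y),\qquad e(P)=\frac1q\mathbb E\,d(\pi(a),y),\qquad \iota(P)=\frac1q\sum_{j=1}^qI(a_j;y).$$
The scheme is *private* if $\iota(P)=0$.

Here $y$ plays the part of a secret, the module outputs $a_j$ are its shares, and the verifier tries to reconstruct it. For $\tau\ge0$, let
$$B_\alpha(\tau)=\sup\Big\{\sum_rw_r\big(\Delta(P_r)-\alpha e(P_r)\big):\ \sum_rw_r\,\iota(P_r)\le\tau\Big\},$$
where the supremum is over finitely many schemes $P_r$ and probability weights $w_r$. The function $B_\alpha$ is concave and nondecreasing. It takes values in $[0,1]$, because a point mass with $y=\pi(a)$ has $\Delta=e=\iota=0$. We write $B_\alpha(0^+)$ for its limit as $\tau\downarrow0$.

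## 5 Length-Independent Learning

The following is our main theorem.

**Theorem 5.1.** *For every family $\Gamma$ and all $\alpha>0$, $s\ge|V|$ and $m\ge1$,*
$$B_\alpha(0^+)\ \le\ \mathcal E_\alpha(s,m)\ \le\ B_\alpha\Big(\frac{\ln s}{m}\Big).$$
*In particular, $\mathcal E_\alpha(s,m)\to B_\alpha(0^+)$ as $m\to\infty$.*

The upper bound is proved in Appendix A and the lower bound in Appendix B. The learner keeps one distribution per module. Whenever its loss is too large, it gains information about individual modules, and there are only $\ln s$ nats to gain per position. Conversely, a scheme with little leakage can be used to hide arbitrarily many independent secrets in one hypothesis, even when all modules are constant functions.

Since $B_\alpha(0^+)$ is nonincreasing and 1-Lipschitz in $\alpha$, a factor $\alpha\ge1$ is achievable exactly when
$$\alpha\ \ge\ \alpha^*(\Gamma):=\inf\{\alpha'\ge1:B_{\alpha'}(0^+)=0\},$$
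with $\inf\emptyset=\infty$. For bounded arity, only private schemes matter.

**Corollary 5.2.** *Suppose that all arities are at most $q$. Then $\alpha^*$ is the least $\alpha\ge1$ such that $\Delta(P)\le\alpha e(P)$ for every private scheme $P$, and is infinite if there is none. If it is finite, then for $s\ge|V|$,*
$$\mathcal E_{\alpha^*}(s,m)\le\alpha^*q\sqrt{\ln s/(2m)}.$$

The proof is in Appendix C. The next theorem shows that $B_\alpha$ also describes the learning curve away from the limit.

**Theorem 5.3.** *For every family $\Gamma$ and all $\alpha,\tau>0$ and $\eta\in(0,1)$,*
$$\liminf_{m\to\infty}\ \mathcal E_{(1-\eta)\alpha}\big(\lfloor e^{\tau m}\rfloor,m\big)\ \ge\ (1-\eta)\,B_\alpha(\eta\tau).$$

The proof is in Appendix D.

**Empirical risk minimization:** Minimizing the training error over $\mathcal H_c$ need not achieve any finite factor. Let the positions be the strings $\xi\in\{0,1\}^n$, each with the two constant modules 0 and 1. Input $i$, uniform on $[n]$, pairs the positions that differ only in coordinate $i$. The CV gives both positions of a pair the OR of their bits, and all true labels are 1. Thus $\mathrm{OPT}=0$, and Theorem 6.2 below gives $\alpha^*=2$.

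If $J$ is the set of observed inputs, the hypothesis $h_\xi=\sum_{i\in J}\xi_i \bmod 2$ has no training error. It errs on half of the positions at every unobserved input, so its error is at least $(1-m/n)/2$. Hence no bound on the generalization gap that is uniform over $\mathcal H_c$ can vanish independently of $l$.

**Running time analysis:** For bounded arity, the learner spends $O(ls)$ operations on each example and solves $O(l)$ convex programs whose sizes depend only on $\Gamma$. We make no efficiency claim for unbounded arity.

## 6 Score-Maximizing Verifiers

We now turn to the CV of [14, Eq. (4)], which returns the feasible output with the highest score. Let $\mathcal A=\{0,1\}$ and $V=\{0,\dots,W\}$, and let the score of $y$ be $\sum_k(h_k(x)+b_k(x))y_k$. The real offsets $b_k(x)$ are known. They may come from a frozen base model or only break ties. On a block, the repair map is
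$$\pi_{R,b}(a)=\operatorname*{argmax}_{u\in R}\ \langle a+b,u\rangle .$$
For a family $\mathcal R$ of feasible sets that includes $\{0,1\}$, let $\Gamma(\mathcal R,W)$ consist of all rules $(R,\pi_{R,b})$ with $R\in\mathcal R$ whose maximizer is unique for every $a\in V^q$.

### 6.1 Bounds Based on Edge Length

Let $\kappa$ be the supremum of $d(u,u')$ over the edges $[u,u']$ of the polytopes $\operatorname{conv}R$, $R\in\mathcal R$.

**Theorem 6.1.** *Let $\Gamma=\Gamma(\mathcal R,W)$. If $\kappa=\infty$, then $\alpha^*=\infty$. If $2\le\kappa<\infty$, then*
$$(\kappa-1)W+1\ \le\ \alpha^*\ \le\ 2\kappa W+1,$$
*and for $s\ge|V|$,*
$$\mathcal E_{2\kappa W+1}(s,m)\le\kappa W\sqrt{\frac{\ln s}{2m}},\qquad \mathcal E_{4\kappa W+2}(s,m)\le\frac{2\kappa^2W^2\ln s}{m}.$$

The proof is in Appendix E. The upper bounds hold for all offsets, however small the resulting margins. The lower bound uses suitably chosen offsets, and its true labels satisfy the requirement.

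Adjacent bases of a matroid differ by one exchange, whereas adjacent perfect matchings can differ on an arbitrarily long cycle [19]. This gives the last two examples of Section 1.1. In particular, if the data are realizable by $\mathcal H_c$, then error $8W^2\ln s/m$ is achievable under arbitrary input-dependent matroid requirements.

### 6.2 Exact Values for Agreement Rules

For $R=\{0^\kappa,1^\kappa\}$, the nonconstant repair maps are the maps $\pi_t$, $1\le t\le\kappa W$, that output $1^\kappa$ exactly when $\sum_ja_j\ge t$.

**Theorem 6.2.** *Let $\kappa\ge2$ and $R=\{0^\kappa,1^\kappa\}$.*

*(i) If $W=1$ and $\Gamma$ consists of $(R,\pi_t)$ and a free rule, then $\alpha^*=\max\{t,\kappa+1-t\}$.*

*(ii) If $\Gamma=\Gamma(\{R,\{0,1\}\},W)$, then $\alpha^*=(\kappa-1)W+1$.*

*(iii) For the family in (ii), $B_\alpha(\tau)\ge c_0\min\{1,\kappa^2W^2\tau\}$ for all $\alpha$ and $\tau$, where $c_0>0$ is an absolute constant.*

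The proof is in Appendix F. Part (i) covers majority repair and, for $t=\kappa$, the default-label CV of [14, Eq. (3)]. Part (iii) and Theorem 5.3 show that the coefficient $\kappa^2W^2$ in Theorem 6.1 is optimal up to a constant, even if a larger approximation factor is allowed.

## 7 Conclusion

A CV can leave a standard generalization bound unchanged and still change what is learnable from a length-independent sample. We determined exactly what remains learnable, and related the answer for score-maximizing verifiers to the edges of the feasible polytopes.

Our analysis assumes finite module classes with finitely many outputs. The hard instances are long, doubly exponential in $m$ for bounded arity, and we have not determined how fast the sample size must grow with $l$ below the threshold. An efficient learner for large matroids is also open.

## A Proof of the Upper Bound in Theorem 5.1

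Throughout the appendices, $\mu^j$ denotes the $j$-th marginal of a distribution $\mu$ on $V^q$.

**Lemma A.1.** *Let $\lambda>0$, and suppose that every scheme satisfies $\Delta\le\alpha e+\beta+\lambda\iota$. Then some learner satisfies, for all $\mathcal D$ and $h\in\mathcal H$,*
$$\mathbb E\,L_{\mathcal D}(A(S))\le\alpha L_{\mathcal D}(h_c)+\beta+\lambda\ln s/m.$$

*Proof.* We process the examples in order and keep a distribution $p_k$ on each $\mathcal H_k$, initially uniform. Consider an input $x$ and a block $(k_1,\dots,k_q)$ with rule $(R,\pi)$. Let $\nu^j$ be the distribution of $f(x)$ for $f\sim p_{k_j}$. For $y\in\mathcal A^q$, define
$$\Phi(y)=\min_\mu\Big\{\alpha\,\mathbb E_{a\sim\mu}d(\pi(a),y)+\lambda\sum_j\mathrm{KL}(\mu^j\|\nu^j)\Big\},$$
where $\mu$ ranges over distributions on $\prod_j\operatorname{supp}\nu^j$. Let $\mu_y$ be a minimizer.

*Prediction.* Any distribution of $y$, followed by $a\sim\mu_y$, is a scheme. In this scheme $I(a_j;y)\le\mathbb E_y\mathrm{KL}(\mu_y^j\|\nu^j)$, so the assumption gives
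$$\min_{u\in R}\mathbb E_y[d(u,y)-\Phi(y)]\le\beta q.$$
By the minimax theorem, there is a random $u\in R$ with
$$\mathbb E_u\,d(u,y)\le\Phi(y)+\beta q\quad\text{for all }y.\tag{1}$$
We predict $u$ on the block.

*Update.* After seeing the block's label $y$, multiply $p_{k_j}(f)$ by $\mu_y^j(f(x))/\nu^j(f(x))$. The result $p'_{k_j}$ is a probability distribution.

Each $\mu_y^j$ is positive on $\operatorname{supp}\nu^j$. Otherwise, moving $\mu_y$ toward $\prod_j\nu^j$ would change the objective with derivative $-\infty$. Thus all weights stay positive, and the objective is differentiable at $\mu_y$. Its derivative toward the point mass at $a=(h_{k_j}(x))_j$ is nonnegative, which says that
$$\Phi(y)\le\alpha\,d(\pi(a),y)+\lambda\sum_j\ln\frac{\mu_y^j(a_j)}{\nu^j(a_j)}=\alpha\,d(\pi(a),y)+\lambda\sum_j\ln\frac{p'_{k_j}(h_{k_j})}{p_{k_j}(h_{k_j})}.\tag{2}$$

*Summation.* Add (1) and (2) over all blocks and examples. The logarithms telescope to at most $\ln s$ per position. The predictions $\hat y_i$ therefore satisfy
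$$\sum_{i=1}^m\mathbb E\,d(\hat y_i,y_i)\le\alpha\sum_{i=1}^md(h_c(x_i),y_i)+\beta lm+\lambda l\ln s.$$
Return the prediction rule of a uniformly random round, with its randomness fixed. The rule of round $i$ is independent of $(x_i,y_i)$. Taking expectations and dividing by $lm$ proves the lemma. ∎

Let $\tau=\ln s/m>0$. The function $B_\alpha$ has a supporting line at $\tau$ with slope $\lambda_0\ge0$. Hence the assumption of Lemma A.1 holds with $\beta=B_\alpha(\tau)-\lambda_0\tau$ and any $\lambda>\lambda_0$. Letting $\lambda\downarrow\lambda_0$ proves the upper bound. ∎

## B Proof of the Lower Bound in Theorem 5.1

We first give a lemma that assembles schemes into a learning problem.

Let $P_1,\dots,P_n$ be schemes of arities $q_1,\dots,q_n$. Let $\mu_{i,y}$ be the distribution of $a$ given $y$ in $P_i$. Let $\omega=(\omega_1,\dots,\omega_n)$ have independent coordinates, with $\omega_i$ distributed as $y$ in $P_i$, and let $\Omega$ be its support.

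A *profile* $\theta$ is a random variable with finitely many values. Each value specifies:

- a *role* $j_i(\theta)\in[q_i]$ for each $i$, such that the random variable $j_i(\theta)$ is uniform;
- a class $\mathcal H_\theta\subseteq V^{[n]}$ of size at most $s$;
- a distribution $Q_{\theta,\omega}$ on $\mathcal H_\theta$ for each $\omega\in\Omega$.

For each $i$, let $(\theta_{i1},\dots,\theta_{iq_i})$ be a random tuple, independent of $\omega$, in which $\theta_{ij}$ is distributed as $\theta$ given $j_i(\theta)=j$.

**Lemma B.1.** *Let $\epsilon\in(0,1)$. Suppose that with probability at least $1-\epsilon$ over a uniform $i$, the tuple and $\omega$,*
$$Q_{\theta_{ij},\omega}\{f:f(i)=v\}\ge(1-\epsilon)\,\mu^j_{i,\omega_i}(v)\quad\text{for all }j\in[q_i],\ v\in V.\tag{3}$$
*Then for $m\le n$,*
$$\mathcal E_\alpha(s,m)\ge\frac1n\sum_{i=1}^n\Big[\Big(1-\frac mn\Big)\Delta(P_i)-\alpha e(P_i)\Big]-2\alpha\epsilon.$$

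*Proof.* A *type* is a pair $T=(\theta,F)$ with $F:\Omega\to\mathcal H_\theta$. Define a distribution $p$ on types by drawing $\theta$, and then drawing $F(\omega)\sim Q_{\theta,\omega}$ independently for all $\omega\in\Omega$.

For each $i$, define a distribution $p_i$ on $q_i$-tuples of types. First draw $(\theta_{ij})_j$. Then, independently for each $\omega$, draw $(F_j(\omega))_j$ from a coupling of the distributions $Q_{\theta_{ij},\omega}$.

If (3) fails, use any coupling. If (3) holds, first draw the values $(F_j(\omega)(i))_j$: with probability $1-\epsilon$ from $\mu_{i,\omega_i}$, and otherwise independently from the residual marginals, which are nonnegative by (3). Then draw each $F_j(\omega)$ from $Q_{\theta_{ij},\omega}$ conditioned on its value at $i$. The $j$-th marginal of $p_i$ is $p$ conditioned on $j_i(\theta)=j$.

For a large $N$, create $\lceil Np(T)\rceil$ positions of each type $T=(\theta,F)$, with module class $\mathcal H_\theta$. Let $\mathcal X=[n]$. At input $i$, form $\lfloor Np_i(\mathbf T)/q_i\rfloor$ blocks for each tuple of types $\mathbf T$, and give them the rule of $P_i$. A type $T$ occurs only in slot $j_i(\theta)$, where its probability is $q_ip(T)$. It is thus needed at most $Np(T)$ times, so the blocks can be chosen disjoint. As $N\to\infty$, only $O(1)$ positions remain. They receive the free rule and a fixed label.

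Under $\mathcal D_\omega$, the input $i$ is uniform and each of its blocks has label $\omega_i$. Let $h^\omega$ use the module $F(\omega)$ at every position of type $(\theta,F)$. By the choice of couplings,
$$\mathbb E_\omega L_{\mathcal D_\omega}(h^\omega_c)\le\frac1n\sum_ie(P_i)+2\epsilon+o(1).$$

Input $i$ is absent from the sample with probability at least $1-m/n$. In that case $\omega_i$ is independent of the sample, so any learner has expected loss at least $\Delta(P_i)-o(1)$ at $i$. Average over $\omega$ and let $N\to\infty$. ∎

*Proof of the lower bound.* Clearly $\mathcal E_\alpha\ge0$, so assume $B_\alpha(0^+)>0$. In a mixture with mean leakage at most $\tau$, the schemes with leakage above $\sqrt\tau$ have total weight at most $\sqrt\tau$, and each has $\Delta-\alpha e\le1$. Hence there are single schemes with arbitrarily small leakage and $\Delta-\alpha e\ge B_\alpha(0^+)-o(1)$.

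Fix $n\ge m$ and $0<\eta<1/(3n)$. Partition the distributions on $V$ into $M$ cells of TV-diameter at most $\eta$. Choose a scheme $P$, of arity $q$, with
$$\iota\le\eta^5/M^3,\qquad\Delta-\alpha e\ge B_\alpha(0^+)-\eta,$$
and set every $P_i=P$. Write $\mu_y$ for $\mu_{i,y}$, and $\nu^j$ for the distribution of $a_j$.

*Clusters.* Group the roles $j\in[q]$ into clusters according to the cell of $\nu^j$. A cluster is *large* if it has at least $\eta q/M^2$ roles, and *small* otherwise. The fraction $\sigma$ of roles in small clusters is at most $\eta/M$.

Call $j$ *irregular for* $y$ if it lies in a small cluster or $\mathrm{TV}(\mu^j_y,\nu^j)>\eta$. Call $y$ *good* if the latter inequality holds for at most $\eta^2q/M^3$ roles. By the inequalities of Pinsker and Markov, $y$ fails to be good with probability at most $\iota M^3/(2\eta^4)\le\eta$.

*Profiles.* Draw a large cluster $C$, the *home*, with probability proportional to its size. Given $C$, draw $j_1,\dots,j_n$ independently. With probability $\sigma$, the role $j_i$ is uniform on the roles in small clusters, and otherwise it is uniform on $C$. Each $j_i$ is then uniform on $[q]$. For any home and any good $y$, the role $j_i$ is irregular for $y$ with probability at most $2\eta/M$.

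Let $\mathcal H_\theta$ consist of the $|V|$ constant functions, identified with $V$. If $j_i$ is irregular for $\omega_i$ for some $i$, take the first such $i$ and set $Q_{\theta,\omega}=\mu^{j_i}_{\omega_i}$. Otherwise, set
$$Q_{\theta,\omega}(v)\propto\max_i\mu^{j_i}_{\omega_i}(v).$$
In the second case, all roles lie in $C$ and these $n$ distributions are within $3\eta$ of one another. The normalizing constant is therefore at most $1+3n\eta$. In both cases,
$$Q_{\theta,\omega}\ge(1-3n\eta)\,\mu^{j_i}_{\omega_i}\quad\text{whenever no }i'\ne i\text{ has }j_{i'}\text{ irregular for }\omega_{i'}.\tag{4}$$

*Tuples.* Fix $i$. For each large cluster $C$, draw one sequence $(j^C_{i'})_{i'\ne i}$ from the distribution of roles given home $C$. For each $j\in[q]$, independently draw a home $C_j$ from its conditional distribution given $j_i=j$. Let $\theta_{ij}$ have home $C_j$, role $j$ at input $i$, and roles $j^{C_j}_{i'}$ elsewhere. This has the required distribution, because the roles are independent given the home.

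With probability at least $1-n\eta$, all $\omega_{i'}$ are good. In that case, the probability that some $j^C_{i'}$ is irregular for $\omega_{i'}$ is at most $Mn\cdot2\eta/M$. By (4), Lemma B.1 applies with $\epsilon=3n\eta$ and gives
$$\mathcal E_\alpha(s,m)\ge B_\alpha(0^+)-\eta-m/n-6\alpha n\eta.$$
Let $\eta\to0$ and then $n\to\infty$. ∎

## C Proof of Corollary 5.2

A private scheme with $\Delta>\alpha e$ gives $B_\alpha(0^+)>0$.

Conversely, suppose that all private schemes satisfy $\Delta\le\alpha e$, and take any scheme. Conditionally on $y$, use a maximal coupling to replace each $a_j$ by a variable $a'_j$ that has the unconditional distribution of $a_j$. The scheme $(a',y)$ is private and has the same blind error. Pinsker's inequality and a union bound give $\mathbb P[a'\ne a]\le q\sqrt{\iota/2}$. Hence
$$\Delta\le\alpha e+\alpha q\sqrt{\iota/2}.$$
By Jensen's inequality, $B_\alpha(\tau)\le\alpha q\sqrt{\tau/2}$, and Theorem 5.1 completes the proof. ∎

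## D Proof of Theorem 5.3

Since $B_\alpha$ is continuous on $(0,\infty)$, it suffices to treat a fixed mixture, with weights $w_r$, whose mean leakage $\bar\iota$ is strictly below $\eta\tau$. Fix $\gamma\in(\bar\iota,\eta\tau)$, and put $n=\lceil m/\eta\rceil$ and $s=\lfloor e^{\tau m}\rfloor$.

Divide $[n]$ into intervals of lengths $w_rn+O(1)$, and let $P_i$ be the $r$-th scheme on the $r$-th interval. Let $\theta$ be uniform modulo the product of the arities in the mixture, and put $j_i(\theta)=1+((i+\theta)\bmod q_i)$. Draw the entries of each tuple $(\theta_{ij})_j$ independently.

Fix $\theta$. Let $\nu_i$ be the distribution of $a_{j_i(\theta)}$ in $P_i$, and let $\tilde\mu_i=\mu_{i,\omega_i}^{j_i(\theta)}$. Draw $s$ independent strings $f_1,\dots,f_s$ from $\prod_i\nu_i$ to form $\mathcal H_\theta$. Define
$$\Lambda(f)=\prod_i\frac{\tilde\mu_i(f(i))}{\nu_i(f(i))},\qquad\Lambda'(f)=\Lambda(f)\,\mathbf 1[\Lambda(f)\le e^{n\gamma}].$$
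Let $Q_{\theta,\omega}$ select $f_k$ with probability proportional to $\Lambda'(f_k)$, and arbitrarily if all these weights vanish. Under it, the distribution of $f(i)$ is proportional to
$$Z_{i,v}=\frac1s\sum_{k=1}^s\Lambda'(f_k)\,\mathbf 1[f_k(i)=v].$$

Given $\omega$, the variance of $Z_{i,v}$ is at most $e^{n\gamma}/s$, which tends to 0. Its mean differs from $\tilde\mu_i(v)$ by at most
$$\delta(\omega)=\mathbb P_{f\sim\prod_i\tilde\mu_i}[\ln\Lambda(f)>n\gamma].$$
When $\omega$ is also random, this $\ln\Lambda(f)$ is a sum of $n$ independent bounded terms with total mean $n\bar\iota+O(1)$. Thus $\mathbb E\,\delta(\omega)\to0$ by Chebyshev's inequality. Therefore $Z_{i,v}-\tilde\mu_i(v)\to0$ in probability, uniformly in $i$.

The number of profiles is fixed, and the positive values of $\tilde\mu_i(v)$ belong to a fixed finite set. So for every $\epsilon>0$, condition (3) holds with probability tending to 1. For large $m$, fix classes $\mathcal H_\theta$ for which this probability is at least $1-\epsilon$. Apply Lemma B.1 with factor $(1-\eta)\alpha$, use $1-m/n\ge1-\eta$, and let $m\to\infty$ and then $\epsilon\to0$. ∎

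## E Proof of Theorem 6.1

**Lemma E.1.** *If the edges of $\operatorname{conv}R$ have Hamming length at most $\kappa$, then $\pi=\pi_{R,b}$ satisfies*
$$d(\pi(a),\pi(a'))\le\kappa\,\langle a'-a,\pi(a')-\pi(a)\rangle\quad\text{for all }a,a'\in V^q.$$

*Proof.* A small perturbation of $b$ does not change $\pi$. The normal cones of faces of dimension at least two have codimension at least two. We may therefore assume that the segment from $a+b$ to $a'+b$ avoids them, and that $a+b$ gives distinct scores to all points of $R$.

Along the segment, the maximizer then follows a path $z_0=\pi(a),\dots,z_n=\pi(a')$ of edges. Since $z_{i+1}$ overtakes $z_i$, the integer $\langle a'-a,z_{i+1}-z_i\rangle$ is positive. Summing gives
$$\langle a'-a,z_n-z_0\rangle\ge n\ge d(z_0,z_n)/\kappa.\qquad∎$$

*Upper bounds.* Take any scheme. Let $z=\pi(a)$ and $\bar a=\mathbb Ea$, and let $(a',z')$ be an independent copy of $(a,z)$. By Lemma E.1,
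$$q\Delta\le\mathbb E\,d(z',y)\le qe+\kappa\,\mathbb E\langle a-a',z-z'\rangle=qe+2\kappa\,\mathbb E\langle a-\bar a,z\rangle.$$
Writing $z=(z-y)+y$ and using $|a_j-\bar a_j|\le W$, we obtain
$$q\Delta\le(2\kappa W+1)\,qe+2\kappa\sum_j\operatorname{Cov}(a_j,y_j).$$

Pinsker's inequality gives $\mathbb E(\mathbb E[a_j\mid y]-\bar a_j)^2\le W^2I(a_j;y)/2$. Hence
$$\operatorname{Cov}(a_j,y_j)\le W\sqrt{\operatorname{Var}(y_j)\,I(a_j;y)/2}.$$
Put $\bar v=\frac1q\sum_j\operatorname{Var}(y_j)$. By the Cauchy–Schwarz inequality,
$$\Delta\le(2\kappa W+1)\,e+\kappa W\sqrt{2\bar v\iota}.$$

Since $\bar v\le1/4$, we get $B_{2\kappa W+1}(\tau)\le\kappa W\sqrt{\tau/2}$. We also have $\bar v\le\Delta$, because $\operatorname{Var}(y_j)\le\mathbb E(y_j-u_j)^2$ for every $u$. The last term is therefore at most $\Delta/2+\kappa^2W^2\iota$, which gives $B_{4\kappa W+2}(\tau)\le2\kappa^2W^2\tau$. Apply Theorem 5.1.

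*Lower bound.* Let $[u,u']$ be an edge of Hamming length $r\ge2$, and let the vector $w$ expose it. On the $r$ coordinates where $u$ and $u'$ differ, put $\tilde a_j=a_j$ if $u_j=1$, and $\tilde a_j=W-a_j$ otherwise. Then $\langle a,u-u'\rangle$ equals $\sum_j\tilde a_j$ plus a constant, so we can choose $b_0$ with
$$\langle a+b_0,u-u'\rangle=\sum_j\tilde a_j-W+\tfrac12.$$
For $b=b_0+Nw$ with $N$ large, the verifier outputs $u$ if $\sum_j\tilde a_j\ge W$, and $u'$ otherwise.

Let $y$ be uniform on $\{u,u'\}$, and put $\epsilon=1/((r-1)W+1)$. Fix the other coordinates of $a$. Draw $\tilde a$ from the following table, and then permute its $r$ entries uniformly at random.

| $y$ | $\tilde a$ | conditional probability |
|---|---|---|
| $u$ | $(i,W-i,0,\dots,0)$, $1\le i\le W-1$ | $(r-1)\epsilon$ each |
| $u$ | $(W,0,\dots,0)$ | $r\epsilon$ |
| $u'$ | $(i,W-1-i,0,\dots,0)$, $0\le i\le W-1$ | $(r-1)\epsilon$ each |
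| $u'$ | $(W,\dots,W)$ | $\epsilon$ |

Under either label, each value in $\{1,\dots,W-1\}$ occurs $2(r-1)\epsilon$ times in expectation, and the value $W$ occurs $r\epsilon$ times. The scheme is thus private.

The verifier errs only in the last row, so $qe=r\epsilon/2$. The triangle inequality gives $q\Delta\ge r/2$. Hence $\alpha^*\ge1/\epsilon=(r-1)W+1$. Take the supremum over all edges. ∎

## F Proof of Theorem 6.2

*Upper bounds in (i) and (ii).* We use Corollary 5.2. For a free rule or a constant repair map, privacy makes $\pi(a)$ independent of $y$, so $\Delta\le e$.

Take a private scheme for $\pi_t$, and put $t'=\kappa W+1-t$. Let $J\in[\kappa]$ be uniform and independent of $(a,y)$. The bit $y_J$ is independent of each $a_j$, and
$$\Delta=\min_{v\in\{0,1\}}\mathbb P[y_J=v],\qquad e=\mathbb P[\pi_t(a)_1\ne y_J].$$
Assume $\Delta>0$, and let $e_v$ be the error probability given $y_J=v$. The mean $\bar n$ of $\sum_ja_j$ is the same under both conditions. Markov's inequality gives $t(1-e_1)\le\bar n$ and $t'(1-e_0)\le\kappa W-\bar n$. Adding these yields $te_1+t'e_0\ge1$. Therefore
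$$e\ge\Delta(e_0+e_1)\ge\Delta/\max\{t,t'\}.$$
This is the upper bound in (i).

The reflection $a_j\mapsto W-a_j$, with the labels complemented, exchanges $t$ and $t'$. We may thus assume $t\le t'$. If $t\ge W$, then $t'\le(\kappa-1)W+1$. If $t<W$, replace each $a_j$ by $\min\{a_j,t\}$. This preserves privacy and the output, and the same argument gives the factor $(\kappa-1)t+1$. This proves the upper bound in (ii).

*Lower bounds in (i) and (ii).* For (ii), use Theorem 6.1. For (i), again assume $t\le t'$, and let $y$ be uniform on $R$. Given $1^\kappa$, let $a$ indicate a uniform $t$-subset. Given $0^\kappa$, let $a=1^\kappa$ with probability $1/t'$, and otherwise let $a$ indicate a uniform $(t-1)$-subset. In both cases each $a_j$ has mean $t/\kappa$. The scheme is private, with $\Delta=1/2$ and $e=1/(2t')$.

*Part (iii).* On $\{0,\dots,W\}$, define the distributions
$$\rho(v)\propto(v+1)^2(W+1-v)^2,\qquad\rho'(v)\propto(v+1)^2(W-v)^2.$$
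They are invariant under $v\mapsto W-v$ and $v\mapsto W-1-v$, respectively. The ratio $\rho'/\rho$ is proportional to $f(v)=\big(1-\frac1{W+1-v}\big)^2$.

We have $\mathbb E_\rho f\ge1/8$ and $0\le1-f(v)\le2/(W+1-v)$. The normalizing constant of $\rho$ is $\Theta(W^5)$, so $\mathbb E_\rho(1-f)^2=O(W^{-2})$. Hence
$$\chi^2(\rho'\|\rho)=\operatorname{Var}_\rho(f)/(\mathbb E_\rho f)^2=O(W^{-2}).$$

Group the coordinates into $n=\lfloor\kappa/2\rfloor$ pairs, set any remaining coordinate to 0, and take $t=nW$. Let $y$ be uniform on $R$. Given $1^\kappa$, every pair is $(U,W-U)$ with $U\sim\rho$. Given $0^\kappa$, one uniformly chosen pair is instead $(U',W-1-U')$ with $U'\sim\rho'$. Then $e=0$ and $\Delta=1/2$, while
$$I(a_j;y)\le\tfrac12\mathrm{KL}\Big(\big(1-\tfrac1n\big)\rho+\tfrac1n\rho'\ \Big\|\ \rho\Big)\le\frac{\chi^2(\rho'\|\rho)}{2n^2}=O\Big(\frac1{\kappa^2W^2}\Big).$$
Mixing this scheme with one that has $\Delta=e=\iota=0$ proves (iii). ∎
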